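# A DISCONTINUOUS TRANSITION TO DEGENERACY IN RANDOM EUCLIDEAN MULTIFACILITY LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for the Euclidean multifacility location problem are often analyzed under a nondegeneracy assumption, and experiments of Li suggested that random problems frequently violate it. We prove that degeneracy sets in through a discontinuous phase transition. Consider $n$ new facilities and $p$ existing facilities drawn uniformly from a cube in $\Re^l$, $l\ge2$. Let the weights of each kind be bounded, independent and identically distributed, those to existing facilities having a bounded density, and let $n/\sqrt p$ tend to a positive constant. Below a critical value of this constant, with high probability the solution is nondegenerate and no three new facilities coincide. Above it, a single point holds a fraction of the new facilities which is given by an explicit equation. In the plane this fraction exceeds $0.715$.

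We also treat the related problem of sum-of-norms clustering, for independent samples from a bounded density with mild decay. There the transition is discontinuous, and its threshold is the same on all regular weighted graphs whose normalized nontrivial eigenvalues tend to zero. A bound in terms of spanning trees, valid on every weighted graph, excludes clusters of intermediate size already on good expanders of bounded degree. For Gaussian data on a line the transition is continuous.

**Key Words.** location problem, Euclidean distance, degeneracy, phase transition, sum-of-norms clustering, expander

## 1. Degeneracy in Multifacility Location Problems.

A multifacility location problem asks where to put several facilities which exchange goods with fixed customers and with each other. In an optimal placement some facilities may stand at the same point. Such coincidences make the problem nonsmooth, and they have shaped most of the algorithms for it. The objective of this paper is to determine when they occur in a large random problem and how many facilities they involve.

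Given existing facilities $c_1,\dots,c_p\in\Re^l$ and nonnegative weights, the new facilities $x_1,\dots,x_n\in\Re^l$ solve

$$
\min_x\ \sum_{i=1}^n\sum_{j=1}^p w_{ij}\|x_i-c_j\|+\sum_{i<j}\omega_{ij}\|x_i-x_j\|. \tag{1}
$$

This is an instance of

$$
\min_x\ \psi(x)\stackrel{\rm def}{=}\sum_{i=1}^n f_i(x_i)+T_\omega(x),\qquad T_\omega(x)\stackrel{\rm def}{=}\sum_{i<j}\omega_{ij}\|x_i-x_j\|, \tag{2}
$$

where $\omega$ is a symmetric nonnegative matrix and the $f_i$ are convex. With $f_i(x)=\frac12\|x-h_i\|^2$, problem (2) is known as sum-of-norms clustering [7] and is the basic case of the network lasso [6]. Our $f_i$ will always be strictly convex and coercive, so the solution $x^*$ is unique. A *cluster* is a maximal set of indices $i$ for which the points $x_i^*$ agree.

Following Li [11], we call (1) *degenerate* if the linear maps inside the norms that vanish at $x^*$ are linearly dependent, or if the multiplier of a vanishing norm has length one. Regard the vanishing norms as edges of a graph in which all existing facilities form one vertex. Dependence means that this graph has a cycle; see Dax [3]. Three interacting new facilities at one point are therefore enough.

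The quadratic convergence theorem of Overton [14] assumes independence, as does the convergence theorem for Li's Newton acceleration of the Weiszfeld algorithm [11]. In testing that algorithm, Li found that raising the weights $\omega_{ij}$ in a random problem raised the number of coincidences from about fifty to about thirteen hundred, and inferred that degeneracy may be common. The location literature gives conditions for coincidence in a given instance [3, 9, 15], but these do not say how a typical instance behaves.

The closest earlier work concerns clustering with equal weights. Chiquet, Gutierrez and Rigaill [2] and Jiang, Vavasis and Zhai [8] characterize clusters by flows, and [8] gives a sufficient condition for the core of a Gaussian sample to fuse. Nguyen and Mamitsuka [12] enclose the clusters in disjoint balls. Dunlap and Mourrat [4] extend the problem to measures, introduce cohesive measures and the associated thresholds, and prove stability results. Radchenko and Mukherjee [16] describe the large sample limit for $l=1$. We build on these ideas. To our knowledge, the discontinuity, its extension to unequal and sparse weights, and the threshold for (1) are new.

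Our main result, Theorem 11, concerns (1) with $l\ge2$ and existing facilities uniform in a cube. The $w_{ij}$ are independent and bounded, with a common bounded density of variance $\sigma^2$. The $\omega_{ij}$ are independent, positive and bounded, with a common law of mean $\bar\omega$. The relevant parameter is

$$
\lambda=\lim\frac{\bar\omega\,n}{\sigma\sqrt{p/l}}\in(0,\infty). \tag{3}
$$

There is a critical value $\lambda_c$, depending only on $l$, with the following properties.

- If $\lambda<\lambda_c$, the problem is nondegenerate with probability tending to one.
- If $\lambda>\lambda_c$, one cluster contains a fraction $m+o(1)$ of the new facilities. In the plane, $m$ is the largest root of
$$m=1-e^{-\lambda^2m^2/2}.$$

In the plane $2.21<\lambda_c\le2.5$, and $m>0.715$ for every $\lambda>\lambda_c$. Thus the largest cluster passes from at most two facilities to more than $71\%$ of them.

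Two results of wider scope explain this behavior. The first bounds the probability of a cluster by the $l$th power of its weighted number of spanning trees. Only one power is needed to count the candidate sets, and the remaining $l-1$ powers exclude every large set that is weakly connected internally (Theorem 3). The second is deterministic: a solution for pseudorandom weights is *exactly* a solution for equal weights and slightly different data (Lemma 5). Exactness matters because coincidences are not preserved by approximating a solution.

We review the optimality conditions in §2 and estimate the probability of a cluster in §3. In §4 we reduce pseudorandom weights to equal weights. The transition is established for the clustering problem in §5 and for (1) in §6. We compare with the computations of [11] in §7 and conclude in §8.

We use the following notation. The dimension $l$ is fixed, and $l\ge2$ unless stated otherwise. We put $g(r)=r/\|r\|$ and $g(0)=0$. The closed ball with center $o$ and radius $r$ is $B(o,r)$, and $v_l$ is the volume of $B(0,1)$. The $n$-by-$n$ matrix of ones is $J$, and $L$ is the size of the largest cluster. Diagonal entries of $\omega$ are allowed and do not affect (2). Convergence of measures is weak convergence, and "whp" means with probability tending to one.

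## 2. Optimality Conditions and Equal Weights.

The subdifferential $\partial T_\omega(x)$ consists of the vectors $q$ with

$$
q_i=\sum_j\omega_{ij}g_{ij},\qquad g_{ij}=-g_{ji},\quad\|g_{ij}\|\le1,\quad g_{ij}=g(x_i-x_j)\ \text{ if }x_i\ne x_j. \tag{4}
$$

A point $x$ solves (2) if and only if $-q_i\in\partial f_i(x_i)$ for all $i$, for some such $q$.

Consider first $f_i(x)=\frac12\|x-h_i\|^2$ and $\omega=\lambda J/n$, with $l\ge1$. Call a nonempty set $S$ *cohesive* if

$$
h_i-o=\frac\lambda n\sum_{j\in S}g_{ij}\qquad(i\in S) \tag{5}
$$

for some vectors $g_{ij}=-g_{ji}$ of length at most one. Here $o$ is necessarily the mean of the $h_i$, $i\in S$. The next lemma is essentially contained in [2, 8, 12]. We include the short proof.

**LEMMA 1.** *(a) Every cluster $S$ is cohesive, and $S=\{i:h_i\in B(o,\lambda|S|/n)\}$. The balls of different clusters are disjoint.*

*(b) Every cohesive set lies in a single cluster.*

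*Proof.* Let $y$ be the solution and put $V(z)=\frac12\|z\|^2+\frac\lambda n\sum_j\|z-y_j\|$. The optimality conditions give $h_i\in\partial V(y_i)$. For a cluster $S$ located at $z$, they also give (5) with

$$o=z+\frac\lambda n\sum_{j\notin S}g(z-y_j).$$

Moreover $\partial V(z)=B(o,\lambda|S|/n)$. Since $V$ is strictly convex, its subdifferentials at different points are disjoint. This proves (a).

For (b), replace each $y_i$, $i\in S$, by their mean $\bar y$. By convexity, the total cost of the pairs with exactly one member in $S$ does not increase. The remaining cost decreases by

$$
\frac12\sum_{i\in S}\|y_i-\bar y\|^2-\sum_{i\in S}(y_i-\bar y)^T(h_i-o)+\frac\lambda n\sum_{i<j,\ i,j\in S}\|y_i-y_j\|.
$$

By (5), the middle sum is at most the last term. Optimality therefore forces $y_i=\bar y$ on $S$. ∎

## 3. The Probability of a Cluster.

In this section $\omega$ is arbitrary and deterministic. The functions $f_i$ are random, in one of two ways.

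**Assumption A.** $f_i(x)=\phi_i(x)-h_i^Tx$, where the $\phi_i$ are deterministic, differentiable and strongly convex. The $h_i$ are independent, with densities bounded by

$$
\rho\,(1+\|h\|)^{-l-1}. \tag{6}
$$

**Assumption B.** $f_i(x)=\sum_{j=1}^p w_{ij}\|x-c_j\|$, where the $c_j$ are fixed and affinely span $\Re^l$. The $w_{ij}\in[0,b]$ are independent, with densities bounded by $\rho$.

Assumption A covers the clustering problem with an arbitrary deterministic signal plus noise. A cluster is *free* if it is not located at an existing facility. Under Assumption A all clusters are free.

For a set $S$, let $x^S$ minimize $\psi$ subject to the constraint that the members of $S$ share one position. Call this position $z$, and put

$$F_i=\sum_{j\notin S}\omega_{ij}\,g(z-x_j^S).$$

The key observation is that $x^S$, $z$ and the $F_i$ depend on the functions $f_i$, $i\in S$, *only through their sum*. If $S$ is a cluster, then $x^*=x^S$, and

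$$
-F_i-\sum_{j\in S}\omega_{ij}g_{ij}\in\partial f_i(z)\qquad(i\in S). \tag{7}
$$

Once the sum is fixed, (7) confines the remaining random data to a small set.

For problem (1) we need two geometric facts. First, $z$ lies in the convex hull of the existing facilities, since projection onto the hull increases no distance. Second, suppose that $l+1$ of the $c_j$ span a simplex of volume $v$ and lie within distance $R$ of $z$. The simplices with apex $z$ over its facets cover it. Hence some set $I$ of $l$ of these indices satisfies

$$
\big|\det\big(g(z-c_j)\big)_{j\in I}\big|\ge\frac{l!\,v}{(l+1)R^l}. \tag{8}
$$

Let $\tau(S)$ be the sum, over all spanning trees on $S$, of the product of the edge weights $\omega_{ij}$.

**LEMMA 2.** *Under Assumption A or B, every set $S$ of size $k\ge2$ satisfies*

$$\Pr(S\text{ is a free cluster})\le C_0^{\,k-1}\,\tau(S)^l .$$

*The constant $C_0$ depends only on $l$ and $\rho$, and under Assumption B also on $b$ and the $c_j$.*

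*Proof.* Fix $i_0\in S$ and let $S'=S\setminus\{i_0\}$. Let $K\subset\Re^{l(k-1)}$ be the set of vectors $(\sum_{j\in S}\omega_{ij}g_{ij})_{i\in S'}$ with $g_{ij}=-g_{ji}$ and $\|g_{ij}\|\le1$.

Replacing the unit ball by the cube $[-1,1]^l$ shows that $K\subset Z^l$. Here $Z\subset\Re^{k-1}$ is the sum of the segments $[-\omega_{ij},\omega_{ij}](e_i-e_j)$, the $e_i$ are the coordinate vectors, and $e_{i_0}=0$. The volume of a sum of segments in $\Re^{k-1}$ is the sum of the absolute determinants of all $(k-1)$-element sets of its edge vectors [18]. The determinant of $k-1$ of the vectors $e_i-e_j$ is $\pm1$ if they form a spanning tree, and zero otherwise. Therefore

$$\operatorname{vol}K\le\big(2^{k-1}\tau(S)\big)^l.$$

Under Assumption A, fix the $h_j$ with $j\notin S$. Use the coordinates $(h_i)_{i\in S'}$ and $\Sigma=\sum_{i\in S}h_i$; the Jacobian is one. For fixed $\Sigma$, condition (7) puts $(h_i)_{i\in S'}$ in a fixed translate of $K$. Some $i\in S$ has $\|h_i\|\ge\|\Sigma\|/k$, so the joint density is at most $\rho^k(1+\|\Sigma\|/k)^{-l-1}$. Integration over $\Sigma$ bounds the probability by $\rho^kv_lk^l\operatorname{vol}K$.

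Under Assumption B, fix the rows of $w$ outside $S$. Use as coordinates the rows in $S'$ and the column sums $\Sigma_j=\sum_{i\in S}w_{ij}\in[0,kb]$. Fix these sums, and suppose that $z$ is not an existing facility. Then (7) puts $(\sum_jw_{ij}g(z-c_j))_{i\in S'}$ in a fixed translate of $K$. By (8), some $l$ of the vectors $g(z-c_j)$ have determinant at least a constant $\alpha>0$ in absolute value. Integrating first over the corresponding columns bounds the probability by

$$\rho^{pk}(kb)^p\,(b^{p-l}/\alpha)^{k-1}\operatorname{vol}K.$$

Both bounds have the stated form. ∎

Let $d(S)=|S|^{-1}\sum_{i,j\in S}\omega_{ij}$ be the average weighted degree inside $S$.

**THEOREM 3.** *Let Assumption A or B hold, and let the row sums of $\omega$ be at most $\Lambda$. For every $k\ge2$ and $\theta>0$, the expected number of free clusters $S$ with $|S|=k$ and $d(S)\le\theta$ is at most*

$$n\,\big(4C_0\Lambda\,\theta^{\,l-1}\big)^{k-1}.$$

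*Proof.* Root the spanning trees of $S$ at a vertex $i_0$ of largest internal degree. A tree is determined by the parent of each other vertex. By the inequality of arithmetic and geometric means,

$$\tau(S)\le\prod_{i\in S\setminus\{i_0\}}\ \sum_{j\in S}\omega_{ij}\le d(S)^{k-1}.$$

Next we use the standard count of trees. There are at most $4^{k-1}$ rooted ordered trees with $k$ vertices. For each of them, sum the product of the edge weights over all maps of its vertices into $\{1,\dots,n\}$. Summing from the leaves inward gives at most $n\Lambda^{k-1}$. Hence

$$\sum_{|S|=k}\tau(S)\le n(4\Lambda)^{k-1}.$$

In Lemma 2, apply the first estimate to $l-1$ of the factors $\tau(S)$ and the second to the remaining factor. ∎

Thus, on any graph with bounded row sums, a free cluster of more than logarithmic size must have internal degree bounded away from zero. On an expander only large sets can do so.

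Let $P$ be a symmetric nonnegative matrix with row sums one, and put $\gamma(P)=\|P-J/n\|_2$. For the normalized adjacency matrix of a random regular graph of fixed degree $D$, we have $\gamma(P)=O(D^{-1/2})$ whp [5].

**COROLLARY 4.** *Let Assumption A or B hold. For every $\Lambda$ there is a $\delta>0$ with the following property. If $\omega=\lambda P$ with $\lambda\le\Lambda$ and $\gamma(P)\le\delta$, then with probability at least $1-5n^{-2}$ no free cluster has size in $[3\log n,\ \delta n]$.*

*Proof.* If $|S|\le\delta n$, then $d(S)\le\lambda(|S|/n+\gamma(P))\le2\Lambda\delta$. Choose $\delta$ so that $4C_0\Lambda(2\Lambda\delta)^{l-1}\le e^{-1}$, and sum Theorem 3 over $k\ge3\log n$. ∎

**Remark 1.** This already gives a discontinuity for (1) with bounded degree and three existing facilities. Put these at the vertices of an equilateral triangle in the plane, and let the $w_{ij}$ be uniform on $[1,3/2]$. Every cluster is free: a cluster at a vertex would gain by moving along the bisector, because $3/2<2\cos30^\circ$.

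If $4C_0\lambda^2\le e^{-1}$, Theorem 3 with $\theta=\Lambda=\lambda$ gives $L<3\log n$ whp. If $\lambda\ge26$ and $\gamma(P)\le1/4$, then $L=n$. To see this, note that the gradients of the $f_i$ at the minimizer of $\sum_if_i$ sum to zero and have length at most $9/2$. Every set with $|S|\le n/2$ has cut weight at least $\lambda|S|/4$. The max-flow min-cut theorem, applied in each coordinate with capacities $\omega_{ij}/\sqrt2$, supplies the multipliers in (4). For every $\lambda$ between these ranges, Corollary 4 excludes intermediate sizes once $\gamma(P)$ is below a fixed constant.

## 4. Towards a Threshold: Reduction to Equal Weights.

Corollary 4 does not say where the large cluster appears. We now locate it. The arguments of this section are deterministic and hold for $l\ge1$ and $\lambda\ge0$. The cut norm of a matrix is

$$\|\Delta\|_\square=\max_{S,S'}\Big|\sum_{i\in S,\,j\in S'}\Delta_{ij}\Big|.$$

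**LEMMA 5.** *Let $\Delta=\omega-\lambda J/n$. For every $y$ and every $q\in\partial T_\omega(y)$ there is a $q'\in\partial T_{\lambda J/n}(y)$ such that, for all integers $N\ge1$,*

$$\sum_i\|q_i-q_i'\|\le\kappa_l\big(5N\|\Delta\|_\square+2\lambda(n/N+1)\big),$$

*where $\kappa_l$ depends only on $l$.*

*Proof.* The support function of a subdifferential is the directional derivative. By the minimax theorem, the smallest possible value of the left side is therefore at most

$$\max_{\|u_i\|\le1}\ \big(T_\omega'(y;u)-T_{\lambda J/n}'(y;u)\big).$$

Define $\kappa_l$ by $\|r\|=\kappa_l\int|\theta^Tr|\,d\theta$, where $d\theta$ is the uniform probability measure on the unit sphere. Directional derivatives pass under this integral by dominated convergence. It thus suffices to bound the difference for scalars $y_i$ and $u_i$ with $|u_i|\le1$.

Order the indices by the value of $y_i+tu_i$ for small $t>0$, breaking ties arbitrarily. Let $\chi_{ij}$ be $1$ if $i$ follows $j$, $-1$ if $i$ precedes $j$, and $0$ if $i=j$. The directional derivative of $|y_i-y_j|$ is $\chi_{ij}(u_i-u_j)$. Hence the difference equals

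$$\sum_{i,j}\Delta_{ij}\chi_{ij}u_i.$$

Divide the order into at most $N$ consecutive blocks of size at most $n/N+1$, and consider the terms with $i$ in one block $I$. Those with $j$ before $I$ contribute at most $2\|\Delta\|_\square$, and so do those with $j$ after $I$. Those with $j\in I$ contribute at most

$$\sum_{i,j\in I}(\omega_{ij}+\lambda/n)\le\|\Delta\|_\square+2\lambda|I|^2/n.$$

Summing over the blocks completes the proof. ∎

We use the continuum form of (5), due to Dunlap and Mourrat [4]. A finite measure $\nu$ on $\Re^l$, of total mass $|\nu|$, is *$\lambda$-cohesive* if

$$
h-o=\lambda\int G(h,h')\,d\nu(h')\qquad\text{for $\nu$-almost every }h, \tag{9}
$$

for some point $o$ and some measurable $G$ with $G(h,h')=-G(h',h)$ and $\|G\|\le1$. Such a measure is supported in $B(o,\lambda|\nu|)$, and it is cohesive for every larger $\lambda$. For a probability measure $\mu$ with a density, define

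$$
m(\lambda)=\sup\{|\nu|:\ \nu\le\mu,\ \nu\text{ is $\lambda$-cohesive}\},\qquad\lambda_c=\inf\{\lambda:m(\lambda)>0\}. \tag{10}
$$

The function $m$ is nondecreasing. We write $m(\lambda\pm)$ for its one-sided limits, with $m(0-)=0$.

**LEMMA 6.** *Along a sequence $n\to\infty$, let $\|\omega-\lambda J/n\|_\square=o(n)$ and $q\in\partial T_\omega(y)$. Suppose that the empirical measure of the points $y_i+q_i$ converges to a probability measure $\mu$ with a density. Then the clusters of $y$ satisfy*

$$
m(\lambda-)\le\liminf L/n\le\limsup L/n\le m(\lambda). \tag{11}
$$

*More precisely, there are points $h_i$, with empirical measure converging to $\mu$, such that the measures $\nu_S=\frac1n\sum_{i\in S}\delta_{h_i}$ have the following properties.*

*(a) If $S_n$ are clusters with $|S_n|/n\to m'>0$, then along a subsequence $\nu_{S_n}\to\mu|_B$, where $B$ is a ball of radius $\lambda m'$. This limit is $\lambda$-cohesive and has mass $m'$. Limit balls of different clusters have disjoint interiors.*

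*(b) If $0\ne\nu\le\mu$ is $\lambda'$-cohesive for some $\lambda'<\lambda$, there are sets $S_n$, each contained in a cluster, with $\nu_{S_n}\to\nu$.*

*Proof.* Lemma 5, with $N\to\infty$ slowly, gives a $q'$ with $\sum_i\|q_i-q_i'\|=o(n)$. Put $h_i=y_i+q_i'$. The empirical measure of the $h_i$ converges to $\mu$, and $y$ is the exact solution of the equal weight problem with these data. Hence Lemma 1 applies.

(a) The balls $B(o_n,\lambda|S_n|/n)$ of Lemma 1 have empirical mass bounded below, so their centers are bounded. Pass to a subsequence with $o_n\to o$. Spheres have $\mu$-measure zero, so $\nu_{S_n}\to\mu|_B$ with $B=B(o,\lambda m')$. Disjointness follows from Lemma 1(a).

Using the vectors in (5), form the vector measures

$$\Gamma_n=n^{-2}\sum_{i,j\in S_n}g_{ij}\,\delta_{(h_i,h_j)}.$$

They are antisymmetric, are supported in a fixed compact set, and have variation at most $\nu_{S_n}\otimes\nu_{S_n}$. By (5), the first marginal of $\lambda\Gamma_n$ is $(h-o_n)\nu_{S_n}$. A subsequential limit therefore has a density $G$ with respect to $\mu|_B\otimes\mu|_B$ which satisfies (9).

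(b) Partition space into cubes of diameter $\varepsilon$. Let $Q_a$ be the finitely many cubes with $\nu_a=\nu(Q_a)>0$. Let $z_a$ be the $\nu$-mean of $Q_a$, and let $G_{aa'}$ be the $\nu\otimes\nu$-mean of $G$ over $Q_a\times Q_{a'}$. Then

$$z_a-o=\lambda'\sum_{a'}\nu_{a'}G_{aa'}.$$

Since $\nu\le\mu$, we can form a set $S$ by choosing $(\nu_a+o(1))n$ indices with $h_i\in Q_a$, for each $a$. Let $a(i)$ label the cube containing $h_i$. For large $n$,

$$h_i-o=\frac{\lambda'}n\sum_{j\in S}G_{a(i)a(j)}+r_i,\qquad\|r_i\|\le2\varepsilon\qquad(i\in S).$$

Define $g_{ij}$ by

$$\frac\lambda n\,g_{ij}=\frac{\lambda'}n\,G_{a(i)a(j)}+\frac{r_i-r_j}{|S|}.$$

Then (5) holds, with $o$ shifted by the mean of the $r_i$. If $4\varepsilon<(\lambda-\lambda')|\nu|$, then $\|g_{ij}\|\le1$ for large $n$. By Lemma 1(b), $S$ lies in one cluster. Letting $\varepsilon\to0$ slowly proves (b).

The upper and lower bounds in (11) follow from (a) and (b) respectively. ∎

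## 5. The Transition for Quadratic Costs.

Suppose that $\mu$ has density at most $\rho$. A $\lambda$-cohesive measure $\nu\le\mu$ is supported in a ball of radius $\lambda|\nu|$, so $|\nu|\le\rho v_l(\lambda|\nu|)^l$. Since $l\ge2$, a nonzero such measure has

$$|\nu|\ge(\rho v_l\lambda^l)^{-1/(l-1)}.$$

On the other hand, if a ball $B$ of radius $R$ has positive measure, the kernel $G=(h-h')/(2R)$ shows that $\mu|_B$ is cohesive for $\lambda=2R/\mu(B)$. Therefore

$$
0<\lambda_c<\infty,\qquad m(\lambda_c+)\ge(\rho v_l\lambda_c^{\,l})^{-1/(l-1)}>0. \tag{12}
$$

For Gaussian data we can compute $m$. Let $M(r)$ be the standard Gaussian measure of $B(0,r)$. The derivative of $r/M(r)$ has the sign of $M-rM'$. This function vanishes at zero, decreases up to $r=\sqrt{l-1}$, and then increases to one. Hence $r/M(r)$ decreases strictly up to some $r_0>0$ and increases strictly afterwards.

**LEMMA 7.** *Let $\mu$ be the standard Gaussian measure on $\Re^l$, $l\ge2$.*

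*(a) We have $\lambda_c\ge r_0/M(r_0)$. For $\lambda>\lambda_c$, the value $m(\lambda)$ is the largest root of $m=M(\lambda m)$. It is continuous in $\lambda$ and at least $M(r_0)$.*

*(b) For $\lambda>\lambda_c$, in the setting of Lemma 6, the second largest cluster has size $o(n)$.*

*(c) For $l=2$ we have $M(r_0)>0.715$ and $2.21<\lambda_c\le2.5$.*

*Proof.* We first show that, for $r>0$,

$$
\mu|_{B(o,r)}\text{ is $\lambda$-cohesive}\quad\Longrightarrow\quad M(\|o\|+r)\le m(\lambda+). \tag{13}
$$

All rotations of this measure are $\lambda$-cohesive. Since spheres are connected, we can choose rotated balls $B_1,\dots,B_N$ such that consecutive balls overlap in positive measure and the centers are $\varepsilon$-dense in the sphere of radius $\|o\|$.

Take any data with empirical measure converging to $\mu$, and solve the equal weight problem with a parameter $\lambda''>\lambda$. Lemma 6(b) gives a set of indices for each $B_a$. Consecutive sets intersect for large $n$, since otherwise $\mu|_{B_a}+\mu|_{B_{a+1}}\le\mu$. So all these sets lie in one cluster. The limit ball of this cluster contains every $B_a$, and hence contains $B(0,\|o\|+r-\varepsilon)$. Its measure is at most $m(\lambda'')$. Letting $\varepsilon\to0$ and $\lambda''\downarrow\lambda$ gives (13).

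(a) Let $\lambda>\lambda_c$ be a continuity point of $m$, and write $m=m(\lambda)$. By Lemma 6, applied to the largest cluster, there is a $\lambda$-cohesive measure $\mu|_{B(o,\lambda m)}$ of mass $m$. If $o\ne0$, then $M(\|o\|+\lambda m)>m$, contrary to (13). Thus $o=0$, and $r(\lambda)=\lambda m(\lambda)$ satisfies $r/M(r)=\lambda$.

Suppose that $r(\lambda)<r_0$. At a slightly larger continuity point $\lambda''$ we would have $r(\lambda)<r(\lambda'')<r_0$. Since $r/M(r)$ decreases there, this gives $\lambda''<\lambda$, a contradiction. So $r(\lambda)\ge r_0$, and $m(\lambda)$ is the largest root. This root is continuous in $\lambda$, and continuity points of the monotone function $m$ are dense. The conclusions therefore hold for all $\lambda>\lambda_c$.

(b) By (13) and (a), every limit ball is contained in $B(0,\lambda m(\lambda))$. The limit ball of the largest cluster is this whole ball. By disjointness there is no other.

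(c) Here $M(r)=1-e^{-r^2/2}$, and $r_0=1.585\ldots$ is the positive root of $e^{r^2/2}=1+r^2$. This gives $M(r_0)=0.7153\ldots$ and $r_0/M(r_0)=2.216\ldots$.

For the upper bound we show that $\mu|_{B(0,2)}$ is $2.5$-cohesive. On $[0,2]$ put $u(r)=M(r)-0.4r$. Let $u_\pm$ be its positive and negative parts, and let $E_\pm=\int_0^2u_\pm\,dM$. The function $u$ is convex on $[0,1]$ and concave on $[1,2]$, with $u(0)=0$ and $u(1)<0<u(2)$. So it changes sign once, from negative to positive.

The extreme values of $u$ are approximately $-0.084$ and $0.084$, so $|u|<0.09$. Also $u\ge0.05$ on $[1.3,2]$, which gives $E_+>0.014>0.09^2$. Finally,

$$E_+-E_-=\tfrac12M(2)^2-0.4\int_0^2r^2e^{-r^2/2}\,dr=0.0035\ldots>0.$$

Define

$$a(r,r')=\mathbf 1_{\{r>r'\}}+\frac{u_-(r)u_+(r')-u_+(r)u_-(r')}{E_+}.$$

The preceding facts give $a\ge0$, $a(r,r')+a(r',r)\le1$, and

$$\int_0^2a(r,r')\,dM(r')\ge M(r)-u(r)=0.4r.$$

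Multiply $a(r,\cdot)$ by a factor in $[0,1]$ to make this an equality, and put

$$G(h,h')=a(\|h\|,\|h'\|)\,g(h)-a(\|h'\|,\|h\|)\,g(h').$$

This kernel is antisymmetric and has length at most one. Its second term integrates to zero over $h'$ by symmetry. Hence (9) holds with $o=0$ and $\lambda=2.5$. ∎

We shall twice use an elementary estimate. For every $C$ there is a $\delta>0$ such that

$$
\sum_{3\le k\le\delta n}\binom nk\Big(\frac{Ck}n\Big)^{l(k-1)}
\le\sum_{3\le k\le\delta n}\frac{en}k\Big(eC^l\Big(\frac kn\Big)^{l-1}\Big)^{k-1}=O(1/n). \tag{14}
$$

Indeed, if $\delta\le1$ and $eC^l\delta\le1/2$, the $k$th term is $O(k2^{-k}/n)$. The corresponding term for $k=2$ is $O(n^{2-l})$.

**THEOREM 8.** *Let $l\ge2$ and $f_i(x)=\frac12\|x-h_i\|^2$, where the $h_i$ are independent samples from a measure $\mu$ with density bounded by (6). Let $\omega=\lambda P_n$, with $P_n$ deterministic, symmetric, nonnegative and of row sums one. Define $m$ and $\lambda_c$ by (10). Then (12) holds, and so do the following statements.*

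*(a) Let $\gamma(P_n)\to0$. If $\lambda<\lambda_c$, then $L<3\log n$ whp. If $\lambda>\lambda_c$, then for every $\varepsilon>0$, whp*

$$m(\lambda-)-\varepsilon\le L/n\le m(\lambda)+\varepsilon.$$

*For standard Gaussian $\mu$ and $\lambda>\lambda_c$, the ratio $L/n$ converges in probability to the largest root of $m=M(\lambda m)$, and whp all other clusters are smaller than $3\log n$.*

*(b) For every $\varepsilon>0$ and $\Lambda>\lambda_c+\varepsilon$ there is a $\gamma_0>0$ with the following property. Let $\gamma(P_n)\le\gamma_0$. Then $L<3\log n$ whp for each $\lambda\le\lambda_c-\varepsilon$, and $L\ge(m(\lambda_c+)-\varepsilon)n$ whp for each $\lambda\in[\lambda_c+\varepsilon,\Lambda]$.*

*(c) Let $P_n=J/n$. There are a $\delta>0$ and random values $\lambda_n^*$, converging in probability to $\lambda_c$, such that whp $L\le2$ for all $\lambda<\lambda_n^*$ and $L>\delta n$ at $\lambda=\lambda_n^*$.*

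*Proof.* The solution satisfies $x_i^*+q_i=h_i$ for some $q\in\partial T_\omega(x^*)$. The empirical measure of the $h_i$ converges almost surely to $\mu$, and $\|\omega-\lambda J/n\|_\square\le\lambda\gamma(P_n)n$. Part (a) now follows from Lemmas 6 and 7, because Corollary 4 improves a bound $o(n)$ on a cluster size to $3\log n$.

For (b), take $\delta$ from Corollary 4. We claim that some $\gamma_0\le\delta$ has the following deterministic property. Suppose that $n\ge1/\gamma_0$, that $\gamma(P)\le\gamma_0$, and that the empirical measure of the data is within Prokhorov distance $\gamma_0$ of $\mu$. Then $L\le\delta n$ in the first range of $\lambda$, and $L\ge(m(\lambda_c+)-\varepsilon)n$ in the second. Otherwise there would be a sequence of counterexamples with $\gamma_0\to0$ and $\lambda$ convergent, contradicting (11). The claim and Corollary 4 prove (b).

For (c), fix $\Lambda>\lambda_c$. By Lemma 1(a), the data of a cluster of size $k$, for any $\lambda\le\Lambda$, have diameter at most $2\Lambda k/n$. A given set of size $k$ has this property with probability at most $(Ck/n)^{l(k-1)}$. By (14), whp no cluster has size in $[3,\delta n]$, simultaneously for all $\lambda\le\Lambda$.

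Let $\lambda_n^*$ be the least $\lambda$ for which some set of at least three indices is cohesive. The minimum is attained by compactness. By Lemma 1, $L\ge3$ exactly when $\lambda\ge\lambda_n^*$. Hence whp $L>\delta n$ throughout $[\lambda_n^*,\Lambda]$. Part (a), applied on either side of $\lambda_c$, shows that $\lambda_n^*\to\lambda_c$ in probability. ∎

**Remark 2.** The restriction $l\ge2$ is necessary. Let $l=1$ and let $\mu$ be standard Gaussian. A measure of constant density $\rho'$ on an interval is cohesive for $\lambda=1/(2\rho')$, with $G=\operatorname{sgn}(h-h')$. Hence $m(\lambda)>0$ for $\lambda>\sqrt{\pi/2}$. Conversely $m(\lambda)\le M(\lambda m(\lambda))$, and $M$ is strictly concave with slope $\sqrt{2/\pi}$ at zero. Thus $\lambda_c=\sqrt{\pi/2}$ and $m(\lambda_c+)=0$.

## 6. Random Multifacility Location Problems.

We now return to (1), with a growing number of existing facilities.

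**Assumption C.** The following random variables are independent, and their laws do not depend on $n$ or $p$.

- The $c_j$ are uniform in $[-\frac12,\frac12]^l$, where $l\ge2$.
- The $w_{ij}\in[0,b]$ have a common density bounded by $\rho$, with mean $\bar w$ and variance $\sigma^2$.
- The $\omega_{ij}\in(0,b]$, $i<j$, have a common law with mean $\bar\omega$.

We set $\omega_{ii}=0$ and let $n,p\to\infty$ so that (3) holds. Put $s=\sigma\sqrt{p/l}$, which is of order $n$.

We first prove two lemmas. One identifies the limiting problem, and the other controls the small clusters.

**LEMMA 9.** *Under Assumption C there are a configuration $y$, obtained from $x^*$ by a dilation and a translation, and a vector $q\in\partial T_{\omega/s}(y)$, with the following properties. In probability, $n^{-1}\|\omega/s-\lambda J/n\|_\square\to0$, and the empirical measure of the $y_i+q_i$ converges to the standard Gaussian measure.*

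*Proof.* By Hoeffding's inequality, a sum of the $\omega_{ij}$ over a given product of two index sets deviates from its mean by $\varepsilon n^2$ with probability exponentially small in $n^2$. There are $4^n$ such products, and the first assertion follows.

Next we expand $f_i$, using the convexity argument familiar from the asymptotics of medians [13]. Let $c$ be uniform in the cube. Since $l\ge2$, $\mathbb E\|c\|^{-1}$ is finite. By symmetry,

$$\mathbb E\big[(I_l-g(c)g(c)^T)/\|c\|\big]=\eta I_l\qquad\text{for some }\eta>0.$$

Put $t=s/(p\bar w\eta)$, which tends to zero, and define

$$a_i=\frac1s\sum_jw_{ij}g(c_j),\qquad Q_i(y)=\frac{f_i(ty)-f_i(0)}{st}+a_i^Ty .$$

Then

$$Q_i(y)=\frac1{p\bar w\eta}\sum_jw_{ij}\,\frac{\|ty-c_j\|-\|c_j\|+t\,y^Tg(c_j)}{t^2}.$$

By convexity and the quadratic majorization behind the Weiszfeld algorithm [10], the last fraction lies between $0$ and $\|y\|^2/(2\|c_j\|)$. It converges pointwise, and hence in $L^1$, to $y^T(I_l-g(c_j)g(c_j)^T)y/(2\|c_j\|)$. The law of large numbers gives $Q_i(y)\to\frac12\|y\|^2$ in probability.

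If finite convex functions converge on a dense set to a differentiable convex function, their subgradients converge uniformly on compact sets [17, Theorems 10.8 and 24.5]. Passing to subsequences, we obtain for each $R$ that

$$\epsilon_i(R)\stackrel{\rm def}{=}\sup\{\|v-y\|:\ \|y\|\le R,\ v\in\partial Q_i(y)\}\to0$$

in probability. The law of $\epsilon_i(R)$ does not depend on $i$.

Let $y=x^*/t$. The optimality conditions read $q_i=a_i-v_i$, with $v_i\in\partial Q_i(y_i)$ and $q\in\partial T_{\omega/s}(y)$. We show that most $y_i$ are bounded. The map $y\mapsto g(y)\mathbf 1_{\{\|y\|>R\}}$ is a subgradient of $(\|y\|-R)_+$, so it is monotone. By (4), $\sum_{\|y_i\|>R}q_i^Tg(y_i)\ge0$, and therefore

$$\sum_{\|y_i\|>R}v_i^Tg(y_i)\le\sum_i\|a_i\|.$$

Monotonicity of $\partial Q_i$ along the ray through $y_i$, together with $0\in\partial Q_i(0)$, shows that each term on the left is at least $\max(0,R-\epsilon_i(R))$. Also $\mathbb E\|a_i\|^2=O(1)$. Hence the expected fraction of indices with $\|y_i\|>R$ is $O(1/R)+o(1)$.

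For the other indices, $\|y_i+q_i-a_i\|=\|y_i-v_i\|\le\epsilon_i(R)$. It follows that, for each $\varepsilon>0$, the fraction of indices with $\|y_i+q_i-a_i\|>\varepsilon$ tends to zero in probability.

Finally write $a_i=\zeta+\xi_i$, where $\zeta=s^{-1}\bar w\sum_jg(c_j)$. Given the $c_j$, the $\xi_i$ are independent and identically distributed. Each is a sum of independent centered terms of length at most $b/s$, with total covariance $(l/p)\sum_jg(c_j)g(c_j)^T\to I_l$. By the central limit theorem and the law of large numbers, their empirical measure converges in probability to the standard Gaussian measure. Replacing each $y_i$ by $y_i-\zeta$ leaves $\partial T_{\omega/s}(y)$ unchanged and completes the proof. ∎

For the second lemma, let $\mathcal D(X)$ be the essential supremum of the density of a random vector $X$. Bobkov and Chistyakov [1] prove that independent vectors $X_a\in\Re^N$ with bounded densities satisfy

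$$
\mathcal D\Big(\sum_aX_a\Big)^{-2/N}\ \ge\ \frac1e\sum_a\mathcal D(X_a)^{-2/N}. \tag{15}
$$

**LEMMA 10.** *Under Assumption C there is a $\delta>0$ such that the following hold whp.*

*(a) No cluster has size in $[3,\delta n]$. If $l\ge3$, no cluster has size two.*

*(b) No cluster of size two is located at an existing facility.*

*(c) Every vanishing norm belonging to a cluster of size at most two has a multiplier of length less than one.*

*Proof.* The constants $C$ and $\alpha>0$ below do not depend on $n$, $p$ or $k$.

(a) Fix $S$ of size $k\ge2$, and let $S'$ be $S$ with one index removed. Condition on the $c_j$, on $\omega$, on the rows of $w$ outside $S$, and on the column sums $\Sigma_j=\sum_{i\in S}w_{ij}$. This fixes $z$ and the $F_i$ of §3, and the columns $(w_{ij})_{i\in S'}$ remain independent. Put

$$Y_i=\sum_jw_{ij}\,g(z-c_j).$$

Almost surely the $c_j$ are distinct, so at most one equals $z$. If $S$ is a cluster, free or not, then (7) gives

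$$
\|Y_i+F_i\|\le bk\qquad(i\in S). \tag{16}
$$

Let $\pi$ be the density of $\Sigma_j$, which is supported in $[0,kb]$. Call column $j$ *good* if $\pi(\Sigma_j)\ge1/(2kb)$. This has probability at least $1/2$. The conditional density of a good column is at most $2kb\rho^k\le C^{k-1}$.

Fix $l+1$ small disjoint balls in the cube such that any choice of one point from each spans a simplex of volume bounded below. Let $\mathcal G_S$ be the event that each ball contains at least $\alpha p$ existing facilities with good columns. It is determined by the conditioning. For small $\alpha$, its complement has probability exponentially small in $p$. Since $p$ is of order $n^2$, whp $\mathcal G_S$ holds for all $S$ at once.

On $\mathcal G_S$, form $\lceil\alpha p\rceil$ simplices with disjoint vertex sets from these facilities. In each, choose a set $I$ of $l$ indices as in (8). The vector

$$X_I=\Big(\sum_{j\in I}w_{ij}\,g(z-c_j)\Big)_{i\in S'}\in\Re^N,\qquad N=l(k-1),$$

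is the image of $l$ independent good columns under a linear map with determinant at least $C^{-(k-1)}$ in absolute value. So $\mathcal D(X_I)\le C^N$, for a larger $C$.

The vector $(Y_i)_{i\in S'}$ is the sum of the independent $X_I$ and an independent remainder. By (15), its conditional density is at most $(C/\sqrt p)^N$. With (16) and (3), we obtain

$$\Pr(S\text{ is a cluster and }\mathcal G_S\text{ holds})\le(Ck/n)^{l(k-1)}.$$

Now (a) follows from (14) and the estimate for $k=2$ after it.

(b) Fix $\varepsilon>0$. The function $\mathbb E\|x-c\|$ is even and strictly convex, so zero is its only minimizer. Apply Hoeffding's inequality on a finite net of the sphere $\|x\|=\varepsilon$, and use that $f_i$ is $bp$-Lipschitz. We find that whp $f_i(x)>f_i(0)$ on this sphere for all $i$. Each $f_i$ then increases strictly along rays outside $B(0,\varepsilon)$. Projection onto this ball does not increase $T_\omega$, so all $x_i^*$ lie in it.

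Fix a pair $S=\{i,i'\}$ and an index $j$. Pin $x_i=x_{i'}=z=c_j$ and minimize over the other facilities. The resulting $F_i$ and $F_{i'}$ do not depend on rows $i$ and $i'$ of $w$. Condition on everything except these rows, and suppose that each of the $l+1$ small balls contains at least $\alpha p$ existing facilities, as it does whp. Then $Y_i$ and $Y_{i'}$ are independent, and (8) and (15) with $N=l$ bound their densities by $Cp^{-l/2}$. So (16) has conditional probability at most $Cp^{-l}$.

The expected number of $c_j$ in $B(0,\varepsilon)$ is at most $v_l\varepsilon^lp$. Hence (b) fails with probability at most

$$Cn^2\varepsilon^lp^{1-l}+o(1)=O(\varepsilon^l)+o(1).$$

Since $\varepsilon$ is arbitrary, (b) follows.

(c) By (b), only two cases remain. For a free pair $S=\{i,i'\}$, a multiplier of length one means $\|Y_i+F_i\|=\omega_{ii'}$. On $\mathcal G_S$ this has probability zero, because $Y_i$ has a conditional density. For a single facility $i$ at $c_j$, it means $\|Y_i+F_i\|=w_{ij}$, where $Y_i$ and $F_i$ are computed with $x_i$ pinned at $c_j$. The left side does not involve $w_{ij}$, so this too has probability zero. ∎

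We can now prove the main result.

**THEOREM 11.** *Let Assumption C hold, and let $\lambda_c$ be the threshold (10) of the standard Gaussian measure on $\Re^l$.*

*(a) If $\lambda<\lambda_c$, then whp problem (1) is nondegenerate and every cluster has at most two members.*

*(b) If $\lambda>\lambda_c$, then whp problem (1) is degenerate. The ratio $L/n$ converges in probability to the largest root of $m=M(\lambda m)$, which is at least $M(r_0)$. Whp every other cluster has at most two members.*

*For $l\ge3$, "two members" can be replaced by "one member". For $l=2$ we have $M(r)=1-e^{-r^2/2}$, $M(r_0)>0.715$ and $2.21<\lambda_c\le2.5$.*

*Proof.* Place all the instances on one probability space. Every subsequence has a further subsequence along which the limits in Lemma 9 hold almost surely. Lemmas 6 and 7 apply along it, and $y$ has the same clusters as $x^*$.

Consequently $L/n\to0$ in probability if $\lambda<\lambda_c$. If $\lambda>\lambda_c$, then $L/n\to m(\lambda)$ and the second largest cluster has size $o(n)$, both in probability. Lemma 10(a) gives the stated bounds on all the small clusters.

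In case (a), Lemma 10(b) shows that whp each new facility occurs in at most one vanishing norm. The corresponding linear maps are then independent, and Lemma 10(c) gives nondegeneracy. In case (b), any three members of the largest cluster form a cycle of vanishing norms. The numerical statements are Lemma 7(c). ∎

## 7. Comparison with Computational Results.

The random test problems of [11] draw the $w_{ij}$ uniformly from $[1,101]$, so that $\sigma\approx28.9$. If the $\omega_{ij}$ have the same law and $l=2$, then $\lambda\approx2.5\,n/\sqrt p$. Theorem 11 places the asymptotic onset of degeneracy between $n=0.88\sqrt p$ and $n=1.01\sqrt p$.

The generator in [11] also multiplies some weights of every second new facility by $1000$. Assumption C does not cover this modification, and the instances are small, so the following comparison is only indicative.

- In the family RMFL 2 we have $p=120$, $\bar\omega=1.5$ and $n\le100$, which gives $\lambda<0.7$. The reported number of coincidences grows linearly with $n$.
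- In the family RMFL 4 we have $p=120$ and $\bar\omega=51$. Counting only the unmodified facilities gives $\lambda>2.7$. The reported number of coincidences grows roughly quadratically, from $63.1$ at $n=25$ to $1301.7$ at $n=100$, as it would with one cluster of linear size.

The two families thus lie on opposite sides of the threshold.

## 8. Conclusion.

For the random location problems of Assumption C, degeneracy has a sharp threshold, reached when the number of new facilities is a constant multiple of the square root of the number of existing ones. Below it, the nondegeneracy assumption of [11] holds whp. Above it, the number of vanishing norms is of order $n^2$, although there are only $ln$ unknowns. The limiting size of the largest cluster jumps at the threshold.

The jump comes from the dimension. The probability of a cluster carries $l$ powers of its spanning tree weight, and counting the candidate sets uses only one. The same mechanism excludes clusters of intermediate size on sufficiently good expanders of bounded degree.

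Some questions remain open. We have characterized $\lambda_c$ by (10) and bounded it in the plane, but we have no closed form for it, and Theorem 11 does not cover $\lambda=\lambda_c$. For fixed degree, Theorem 8(b) confines the transition to a window which shrinks as the expansion improves. We have not proved that this window is a single point.
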